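# The Optimal Surrogate Transformation Without Working Independence: Sharp Bounds on the Proportion of Treatment Effect Explained by a Continuous Marker

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to surrogate evaluation seeks the transformation $g$ for which the effect of treatment on $g(S)$ best approximates its effect on the primary outcome $Y$, patient by patient. This oracle transformation depends on the unobservable joint law of the potential outcomes. Existing methods therefore assume independence, change the loss, or optimize the worst case. We determine what a randomized trial reveals about the proportion of treatment effect explained (PTE) by the oracle itself. Our setting is any square-integrable outcome with a positive treatment effect, and any continuous marker whose distribution is changed by treatment. We obtain sharp bounds on the oracle PTE, both without cross-world assumptions and at every level of a partial-$R^2$ sensitivity model. A closed-form interval contains the sharp one, is at most twice as wide, and equals it for binary outcomes under explicit conditions. When the marker distributions overlap, the oracle PTE is point identified only if Prentice's criterion holds in mean and cross-world confounding is excluded. Otherwise the data are compatible with an oracle whose PTE is arbitrarily close to one and whose power is arbitrarily close to the level of the test. For outcomes with finitely many values, the data are always compatible with an exactly perfect transformation.

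## 1 Introduction

A surrogate marker $S$ is useful if a trial that measures it can stand in for a longer or costlier trial of the primary outcome $Y$. Following Prentice (1989), its quality is often summarized by the PTE (Freedman et al., 1992; Wang and Taylor, 2002; Parast et al., 2016). Wang et al. (2020) proposed to transform the marker before evaluating it. Their ideal transformation, which we call the oracle, minimizes

$$\mathcal L_\pi(g)=E_\pi\big[(Y^{(1)}-Y^{(0)})-\{g(S^{(1)})-g(S^{(0)})\}\big]^2, \tag{1}$$

where $\pi$ is the joint law of the potential outcomes and markers. No trial identifies $\pi$, so they solved (1) under the working assumption that the two arms' potential outcomes are independent.

Later work has tried to remove this assumption. Wang et al. (2022), the starting point of this paper, replaced (1) by an identifiable loss and introduced the relative power (RP) of the transformed marker as a tool for trial design. They took the agreement between the two transformations in simulations as evidence that working independence matters little. Liu et al. (2026) kept the loss (1). Over a finite basis of transformations and a set of cross-world covariance matrices, they found the transformation with the best worst-case utility. Each of these methods yields an identified substitute for the oracle. To our knowledge, it has remained unknown what the data say about the oracle's own PTE and power.

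Rearrangement and optimal transport give sharp bounds for quantities that are linear in $\pi$ (Aronow et al., 2014; Ji et al., 2023). The oracle PTE is not linear in $\pi$. It comes from an infinite-dimensional regression in which both the response and the design depend on $\pi$.

In this paper we solve this problem for continuous markers whose distribution is changed by treatment. Theorem 1 gives the sharp bounds under a sensitivity model indexed by $\gamma\in[0,1]$, where $\gamma=1$ imposes no assumption. The dependence between the two potential markers is unrestricted at every $\gamma$. Theorem 2 gives closed forms and shows exactly when the PTE is point identified. Theorem 3 shows that, for finite-valued outcomes, the existence of a perfect transformation cannot be refuted. Theorems 4 and 5 concern power. The oracle has no guaranteed power outside the identified case, and the sensitivity of its PTE to working independence is controlled by the marker's relative efficiency. Proofs are in the Supplementary Materials.

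## 2 Identifying the PTE of the Oracle Transformation

### 2.1 Notation, Setting, and Assumptions

Treatment $A\in\{0,1\}$ is randomized with probability $1/2$. The trial identifies the law $P_a$ of $(S^{(a)},Y^{(a)})\in\mathbb R^d\times\mathbb R$ for $a=0,1$. Let $F_a$ be the law of $S^{(a)}$ and let $\Delta=E(Y^{(1)}-Y^{(0)})$. We assume:

- **(A1)** $Y^{(0)}$ and $Y^{(1)}$ have finite variance, and $\Delta>0$.
- **(A2)** $F_0$ and $F_1$ have no atoms, and $F_0\ne F_1$.

Transformations range over $\mathcal G=L^2(F_0+F_1)$. Write $\nabla g=g(S^{(1)})-g(S^{(0)})$ and $\Delta_g=E(\nabla g)$. A *coupling* is a joint law $\pi$ with marginals $P_0$ and $P_1$. Let $\Pi_\pi$ be the orthogonal projection onto the closure of $\{\nabla g:g\in\mathcal G\}$ in $L^2(\pi)$. The oracle PTE is

$$\mathrm{PTE}_\pi=E_\pi\{\Pi_\pi(Y^{(1)}-Y^{(0)})\}/\Delta .$$

This equals $\Delta_{g_\pi}/\Delta$ if (1) has a minimizer $g_\pi$. In general it is the limit of $\Delta_g/\Delta$ along any minimizing sequence.

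Call a coupling *regular* if its density with respect to the product of its marginals is bounded away from zero and infinity. In that case $\{E_\pi(\nabla g)^2\}^{1/2}$ is equivalent to the norm of $\mathcal G$ modulo constants, so $g_\pi$ exists and is unique up to a constant.

Let $m_a(s)=E(Y^{(a)}\mid S^{(a)}=s)$ and $v=\sum_aE\{Y^{(a)}-m_a(S^{(a)})\}^2$. Our sensitivity model is

$$\mathcal C_\gamma=\Big\{\pi:\ \sum_{a=0}^1E_\pi\big\{E_\pi(Y^{(a)}\mid S^{(0)},S^{(1)})-m_a(S^{(a)})\big\}^2\le\gamma^2v\Big\}.$$

Thus $\gamma^2$ bounds the share of residual outcome variance explained by the marker value that the patient would have had in the other arm. It is a partial $R^2$, as in the sensitivity analysis of Cinelli and Hazlett (2020). The class $\mathcal C_1$ contains every coupling. We refer to $\mathcal C_0$ as the model of *no cross-world confounding*. It contains working independence and all five simulation settings of Wang et al. (2022).

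### 2.2 Sharp Bounds

Call $M^{(a)}$ a *forecast* for arm $a$ if $(S^{(a)},M^{(a)})$ can be defined jointly with $Y^{(a)}$ so that $(S^{(a)},Y^{(a)})\sim P_a$ and $E(Y^{(a)}\mid S^{(a)},M^{(a)})=M^{(a)}$. The extreme examples are $m_a(S^{(a)})$ and $Y^{(a)}$. Let $\mathcal M_\gamma$ be the convex set of all laws of $(S^{(0)},M^{(0)},S^{(1)},M^{(1)})$ in which both $M^{(a)}$ are forecasts and $\sum_aE\{M^{(a)}-m_a(S^{(a)})\}^2\le\gamma^2v$. Define

$$V_\gamma(c)=\sup_{\mathcal M_\gamma}\ \inf_{g\in\mathcal G}E\big(M^{(1)}-M^{(0)}+c-\nabla g\big)^2,\qquad b_\pm=\inf_{c>0}\frac{V_\gamma(\pm c)}{4c}. \tag{2}$$

The first quantity is the supremum of a concave function over a convex set, and it depends only on $P_0$ and $P_1$.

**Theorem 1.** *Assume (A1) and (A2), and let $\gamma\in[0,1]$.*

*(a) The closure of $\{\mathrm{PTE}_\pi:\pi\in\mathcal C_\gamma\}$ is*

$$\big[\,1-b_+/\Delta,\ \ 1+b_-/\Delta\,\big]. \tag{3}$$

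*Every interior point is attained by a regular coupling in $\mathcal C_\gamma$.*

*(b) For $\gamma\in\{0,1\}$,*

$$V_\gamma(c)=\inf_{g\in\mathcal G}\int_0^1\{q_{1,g}(u)-q_{0,g}(1-u)+c\}^2du,$$

*where $q_{a,g}$ is the quantile function of $m_a(S^{(a)})-g(S^{(a)})$ if $\gamma=0$, and of $Y^{(a)}-g(S^{(a)})$ if $\gamma=1$.*

*(c) Part (a) also holds with $\mathcal C_\gamma$ replaced by any nonempty convex class $\mathcal C$ that is weakly open in the set of couplings, and $V_\gamma(c)$ replaced by $\sup_{\pi\in\mathcal C}\inf_gE_\pi(Y^{(1)}-Y^{(0)}+c-\nabla g)^2$.*

That (3) contains the oracle PTE follows from a short projection argument in the spirit of Buzano's (1974) inequality, and does not require (A2). The substance of the theorem is that the bounds cannot be improved for any observed law satisfying (A1) and (A2).

**Remark 1.** The interval always contains 1. Data can show that the oracle explains much of the treatment effect, but never that it explains little. Part (c) covers classes defined by strict bounds on finitely many cross-world correlations. Such bounds cannot exclude a PTE near 1, however tightly they are drawn around independence.

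### 2.3 Closed-Form Bounds

Let $f_a$ be the density of $F_a$ with respect to a common dominating measure, which we omit from integrals. Set $m_a=0$ where $f_a=0$, and define

$$e=\frac{f_1}{f_0+f_1},\qquad m=em_1+(1-e)m_0,\qquad \delta=m_1-m_0,\qquad \omega=\frac{2f_0f_1}{f_0+f_1}.$$

Then $e(S)=E(A\mid S)$ and $m(S)=E(Y\mid S)$. The closed forms depend on three numbers:

$$\theta_0=\int\omega,\qquad\theta_1=\int\delta\,\omega,\qquad\theta_2=2\gamma^2v+\int\delta^2\omega .$$

Put $\bar b_\pm=(\sqrt{\theta_0\theta_2}\pm\theta_1)/2$.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) We have $\bar b_\pm/2\le b_\pm\le\bar b_\pm$. In particular, every $\pi\in\mathcal C_\gamma$ satisfies*

$$1-\frac{\theta_1+\sqrt{\theta_0\theta_2}}{2\Delta}\ \le\ \mathrm{PTE}_\pi\ \le\ 1-\frac{\theta_1-\sqrt{\theta_0\theta_2}}{2\Delta}. \tag{4}$$

*(b) Suppose $Y\in\{0,1\}$ and $\theta_0\theta_2>0$. Choose a sign and let $c=\pm\sqrt{\theta_2/\theta_0}$. Suppose that, for $a=0,1$ and $F_a$-almost everywhere, the functions $m+ce$ and $m-c(1-e)$ lie in $[0,1]$ and $m_a$ lies between them. Then $b_\pm=\bar b_\pm$ for the chosen sign.*

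By part (a), the interval (3) is a single point exactly when $\theta_0\theta_2=0$.

**Corollary 1.** *Assume (A1), (A2) and $\theta_0>0$, so that the marker laws overlap. The oracle PTE is point identified over $\mathcal C_\gamma$ if and only if $\gamma^2v=0$ and $m_0=m_1$ almost everywhere on $\{f_0f_1>0\}$. It then equals 1.*

**Remark 2.** At $\gamma=0$, the left side of (4) is a guaranteed PTE that needs no assumption on the dependence between $S^{(0)}$ and $S^{(1)}$. It is close to 1 when $\delta$ is small relative to $\Delta$. Because it involves $\int\delta^2\omega$, residual effects of opposite signs cannot cancel in it.

**Remark 3.** The couplings that prove sharpness in general oscillate rapidly, but simple ones often suffice. If $S^{(1)}=S^{(0)}+\alpha$ for a scalar marker with finite variance and $\alpha\neq0$, then constants have the form $\nabla g$, so $\mathrm{PTE}_\pi=1$ for every outcome.

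For the other endpoint, suppose $\gamma=0$, $\delta$ is a positive constant, and $f_1(t-s)=f_0(s)$ for some $t$, as for a normal shift. Take $S^{(1)}=t-S^{(0)}$. Then $1-\nabla e=2e(S^{(0)})=2\{1-e(S^{(1)})\}$ is orthogonal to every $\nabla g$ and has mean $\theta_0$. Hence $\mathrm{PTE}_\pi=1-\delta\theta_0/\Delta$, which is the left side of (4).

### 2.4 Perfect Transformations

The ideal behind (1) is a transformation with zero loss. For finite-valued outcomes, this ideal is exactly compatible with the data, even if arms from several trials are considered together.

**Theorem 3.** *Let $P_1,\dots,P_r$ be laws of $(S,Y)$ under which $Y$ takes finitely many values. Suppose their marker laws $F_1,\dots,F_r$ are atomless and linearly independent. Then there are $g\in L^2(\sum_aF_a)$ and a joint law with marginals $P_1,\dots,P_r$ under which*

$$Y^{(a)}-Y^{(a')}=g(S^{(a)})-g(S^{(a')})\quad\text{almost surely, for all }a,a'.$$

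For two arms, the condition on the marker is (A2). The marker may even be independent of the outcome within each arm. Gunsilius (2021) proved Pearl's conjecture that an unrestricted instrumental variable model with a continuous exposure is untestable. Viewing the arm as an instrument for $S$, Theorem 3 shows that under its conditions the same is true of the additive model with a common effect function $g$.

**Remark 4.** Suppose the two marker laws of a future trial are atomless and, together with $F_1,\dots,F_r$, linearly independent. Append them to the list with constant outcomes $0$ and $t$. The resulting $g$ is compatible with perfect surrogacy in all past trials and predicts the effect $t$ in the new one, for any real $t$.

## 3 Evaluating the Oracle Using Relative Power

### 3.1 Power of the Oracle

Let $\sigma^2=2\sum_a\mathrm{var}(Y^{(a)})$ and $\sigma_g^2=2\sum_a\mathrm{var}\{g(S^{(a)})\}$. Wang et al. (2022) define

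$$\mathrm{RP}_g(n)=\frac{\mathcal P(\Delta_g/\sigma_g,n)}{\mathcal P(\Delta/\sigma,n)},\qquad \mathcal P(x,n)=1-\Phi(1.96-\sqrt n\,x).$$

**Theorem 4.** *Assume (A1) and (A2). If $\theta_2=0$, then $m$ minimizes (1) for every $\pi\in\mathcal C_\gamma$. If $\theta_2>0$, there is a sequence of regular couplings $\pi\in\mathcal C_\gamma$ along which $\mathrm{PTE}_\pi\to1$ and $\Delta_{g_\pi}/\sigma_{g_\pi}\to0$.*

Along this sequence, the power of the oracle tends to the one-sided level $0.025$ at every fixed sample size. Optimality for (1), even with a PTE near 1, thus gives no guarantee of power.

### 3.2 Sensitivity to Working Independence

A bound on the correlation of *all* functions of the potential outcomes does keep the oracle PTE near its working value. Let $I$ denote the independent coupling. Let $\rho(\pi)$ be the maximal correlation, that is, the supremum of the correlation between a function of $(S^{(0)},Y^{(0)})$ and a function of $(S^{(1)},Y^{(1)})$. The largest factor by which a transformation can reduce the sample size is

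$$\mathrm{RE}=\sup_g\frac{(\Delta_g/\sigma_g)^2}{(\Delta/\sigma)^2}=\frac{1-\theta_0}{\theta_0}\,\frac{\sigma^2}{\Delta^2}. \tag{5}$$

**Theorem 5.** *(a) Assume (A1), $\theta_0>0$ and $\rho(\pi)\le\rho<1$. Then $\mathcal L_\pi(g_I)\le\mathcal L_\pi(g_\pi)/(1-\rho^2)$, and*

$$|\mathrm{PTE}_\pi-\mathrm{PTE}_I|\le\frac{\rho}{\sqrt{1-\rho^2}}\Big\{\mathrm{RE}\cdot\frac{2\mathcal L_I(g_I)}{\sigma^2}\Big\}^{1/2}. \tag{6}$$

*(b) Let $S^{(a)}=a\alpha+U_a$ and $Y^{(a)}=\beta S^{(a)}+a\delta+\eta_a$, where $(U_a,\eta_a)$ is standard bivariate normal. Let $\alpha\downarrow0$ with $\beta$ and $\delta/\alpha$ fixed and $\Delta>0$. For every $\rho\in(0,1)$, there are jointly normal couplings with $\rho(\pi)=\rho$ that attain (6) in the limit, in either direction.*

The loss from working independence is therefore of order $\rho^2$, while the error in the PTE can be of order $\rho\sqrt{\mathrm{RE}}$.

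**Remark 5.** Take $\delta=0$ in part (b), so that Prentice's criterion holds and $\mathrm{PTE}_I=1$. In the limit, the oracle PTE reaches $0$ at $\rho=\mathrm{RE}^{-1/2}$. For a marker that reduces the sample size ninefold, a cross-world correlation of $1/3$ is enough.

## 4 Estimation and Inference

The three numbers in (4) are moments of regression residuals:

$$\theta_0=4E\{A-e(S)\}^2,\qquad\theta_1=4E[\{A-e(S)\}\{Y-m(S)\}],$$

$$\theta_2=4E\big[\{Y-m(S)\}^2-(1-\gamma^2)\{Y-m_A(S)\}^2\big].$$

Given $n$ independent observations, we estimate them by cross-fitting with a fixed number of folds (Chernozhukov et al., 2018), and estimate $\Delta$ by the difference in means. Substitution in (4) gives estimated endpoints $\hat l$ and $\hat u$.

**Proposition 1.** *Suppose $\Delta>0$, $\theta_0\theta_2>0$ and $Y$ is bounded. Suppose the estimators of $e$, $m$ and $m_A$ are uniformly bounded, with $L^2$ errors $o_p(n^{-1/4})$. Then $(\hat l,\hat u)$ is root-$n$ consistent and asymptotically normal, and the delta-method variance estimators are consistent. If both limiting variances are positive, $[\hat l-1.96\,\widehat{\mathrm{se}}_l,\ \hat u+1.96\,\widehat{\mathrm{se}}_u]$ contains $\{\mathrm{PTE}_\pi:\pi\in\mathcal C_\gamma\}$ with asymptotic probability at least $0.95$.*

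## 5 Numerical Illustration

Let $f_0$ equal $0.6$ on $[0,1)$ and $0.4$ on $[1,2]$, and let $f_1$ take these values in the opposite order. Let $Y$ be binary, with $m_0=0.3$ and $0.7$ on the two intervals and $m_1=m_0+\delta$. The table gives exact population values, rounded to two decimals.

| | $\delta=0$ | $\delta=0.02$ |
|---|---|---|
| PTE of Wang et al. (2020) | 1 | 0.82 |
| PTE of Wang et al. (2022) | 1 | 0.83 |
| Oracle, $\gamma=0$ | 1 | [0.81, 1] |
| Oracle, $\gamma=0.05$ | [0.72, 1.28] | [0.66, 1.15] |
| Oracle, $\gamma=0.1$ | [0.44, 1.56] | [0.45, 1.36] |
| Oracle, $\gamma=0.2$ | [−0.12, 2.12] | [0.00, 1.80] |
| Oracle, $\gamma=0.3$ | [−0.68, 2.68] | [−0.44, 2.25] |

All intervals are sharp, by Theorem 2(b) for $\gamma>0$ and by Remarks 1 and 3 for $\gamma=0$. The two published measures agree closely, and at $\gamma=0$ the oracle is not far from them. A partial $R^2$ of 4% already allows the oracle PTE to fall to about zero. Agreement between the two measures therefore says little about their distance from the oracle.

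## 6 Discussion

Working independence combines two assumptions: that the potential markers are independent, and that there is no cross-world confounding. When the two regression curves are close, the first can be dropped at little cost to the PTE. The second matters even for a marker that satisfies Prentice's criterion. We suggest reporting the lower bound in (4) as a function of $\gamma$. The PTE and RP of a fixed transformation, including those of Wang et al. (2020, 2022), remain identified. What our results limit is their interpretation as properties of the optimum of (1).

Several questions remain. For markers with atoms, (3) and (4) are valid but we do not claim sharpness. The sharpness results allow all square-integrable transformations, and a shape-restricted oracle would have different bounds. We have not used baseline covariates, determined the largest power the oracle can have, or extended Theorem 3 beyond finite-valued outcomes.

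# Supplementary Materials

Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable and $\|\cdot\|_a$ is the norm of $L^2(F_a)$. We use Lyapunov's convexity theorem in the following form (see Dvoretzky et al., 1951). Given finitely many finite atomless measures, any measurable set can be split into $N$ parts such that each measure gives equal mass to all the parts.

## A Construction of Couplings

Let $Z^{(a)}=(S^{(a)},M^{(a)})$ have law $Q_a$, where $M^{(a)}$ is square integrable and the marker laws satisfy (A2). Put $D=M^{(1)}-M^{(0)}$. For a coupling $\lambda$ of $Q_0$ and $Q_1$, let $W_\lambda=D-\Pi_\lambda D$. This residual is one solution $W$ of

$$E(W\nabla\phi)=0\ \text{ for all }\phi\in\mathcal G,\qquad E\{W(D-W)\}=0. \tag{7}$$

The key fact is that *every* solution of (7) is nearly the residual under some nearby coupling.

**Lemma 1.** *Let $(Z^{(0)},Z^{(1)})\sim\lambda$, and let $W$ be any square-integrable variable on the same probability space that satisfies (7). There are regular couplings $\lambda_j$ of $Q_0$ and $Q_1$ such that $\lambda_j\to\lambda$ weakly and $E(W_{\lambda_j})\to E(W)$. If $\|W-W_\lambda\|>0$, they can be chosen so that the minimizers $g_j$ of $E_{\lambda_j}(D-\nabla g)^2$ satisfy $\sigma_{g_j}\to\infty$.*

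We cut the marker space into many nearly identical levels and let treatment move a patient by a number of levels that encodes $D-W$. The device is reminiscent of Rokhlin towers in ergodic theory and of laminates in homogenization.

**Proof.** Fix $\epsilon\in(0,1/2)$ and then a large integer $N$. We write $o(1)$ for a quantity that vanishes when first $N\to\infty$ and then $\epsilon\to0$.

*Step 1: jumps.* Choose a set $B$ with $F_0(B)\ne F_1(B)$. Choose a multiple $\phi_0$ of $1_B$ such that $G=D-W-\nabla\phi_0$ has mean zero. By (7), $E(WG)=0$.

Round $G/\epsilon$ at random to an adjacent integer $J_0$, so that $E(J_0\mid Z^{(0)},Z^{(1)},W)=G/\epsilon$. Then $E(J_0)=E(WJ_0)=0$. Truncate $J_0$, and restore mean zero by adding or subtracting an independent Bernoulli variable. The result tends to $J_0$ in $L^2$ as the truncation level grows. We thus obtain an integer variable $J$ and a positive integer $\bar J$ with

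$$|J|\le\bar J,\qquad E(J)=0,\qquad\|\epsilon J-G\|\le2\epsilon,\qquad|E(WJ)|\le\epsilon .$$

*Step 2: cells and levels.* Let $X$ denote either $W$ or $W_\lambda-W$. Both are orthogonal to every $\nabla\phi$. Take a finite partition of $\mathbb R^{d+1}$ that refines $\{B\times\mathbb R,B^c\times\mathbb R\}$, and let $C^{(a)}$ be the cell containing $Z^{(a)}$. By martingale convergence, we can choose it so that, for both $a$ and both $X$,

$$\|M^{(a)}-E(M^{(a)}\mid C^{(a)})\|\le\epsilon,\qquad\|E(X\mid Z^{(a)})-E(X\mid C^{(a)})\|\le\epsilon,$$

and $P(\operatorname{diam}C^{(a)}>\epsilon)\le\epsilon$.

Let $N>2\bar J$. Apply Lyapunov's theorem to the measures $Q_a(S\in\cdot\,,Z\in C)$, for all $a$ and all cells $C$. This gives a function $\ell:\mathbb R^d\to\{1,\dots,N\}$ such that, under each $Q_a$, the level $\ell(S)$ is uniform and independent of the cell.

*Step 3: the coupling.* Draw $K$ uniformly from $\{1,\dots,N\}$, independently of $(Z^{(0)},Z^{(1)},W,J)$. Put $K_0=K$ and $K_1=K+J$ modulo $N$. Draw $\hat Z^{(a)}$ from $Q_a(\cdot\mid C^{(a)},\ell=K_a)$, independently for $a=0,1$. Each $K_a$ is uniform and independent of $(Z^{(0)},Z^{(1)},W,J)$. Hence

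$$\hat Z^{(a)}\mid(Z^{(0)},Z^{(1)},W,J)\ \sim\ Q_a(\cdot\mid C^{(a)}), \tag{8}$$

and in particular $\hat Z^{(a)}\sim Q_a$.

The events $O_+=\{K+J>N\}$ and $O_-=\{K+J<1\}$ have equal probability, because $E(J)=0$. Their union $O$ has probability at most $\bar J/N$, conditionally on $(Z^{(0)},Z^{(1)},W,J)$. Define $(\tilde Z^{(0)},\tilde Z^{(1)})$ by an independent choice among three rules.

1. With probability $p=1-\epsilon-N^{-3}$, use $(\hat Z^{(0)},\hat Z^{(1)})$. On $O_\pm$, however, replace $\hat Z^{(1)}$ by a fresh draw from its conditional law given $O_\mp$. This preserves its marginal law and makes the two levels differ by at most $\bar J$.
2. With probability $\epsilon$, draw a uniform level for arm 0. For arm 1, move one level up or down with probability $1/4$ each. Otherwise, or if the move would leave $\{1,\dots,N\}$, stay. Draw the two points independently from $Q_0$ and $Q_1$ given these levels.
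3. With probability $N^{-3}$, draw from $Q_0\otimes Q_1$.

Each rule has marginals $Q_0$ and $Q_1$. Each is also a finite mixture of products of the laws $Q_a(\cdot\mid C,\ell=k)$. The resulting coupling $\tilde\lambda$ therefore has a bounded density, which is at least $N^{-3}$, so it is regular. We write $\tilde D$, $\tilde\nabla$ and $\tilde\Pi$ for the corresponding objects.

Let $T$ be the event that rule 1 is used and $O$ does not occur. Then $P(T^c)=o(1)$ and $\|X1_{T^c}\|=o(1)$. On $T$, the points $\tilde Z^{(a)}$ and $Z^{(a)}$ share a cell, so $\tilde\lambda\to\lambda$ weakly.

*Step 4: $W$ is nearly a residual.* Let $g=\phi_0+\epsilon\ell$. On $T$,

$$\tilde D-\tilde\nabla g-W=(\tilde D-D)+(G-\epsilon J),$$

which has norm at most $5\epsilon$ by (8) and Steps 1 and 2.

The variable $\tilde D-\tilde\nabla\phi_0$ is a difference of two variables with fixed square-integrable laws, so its norm on $T^c$ is $o(1)$. Also $E\{(\tilde\nabla\ell)^21_{T^c}\}\le\bar J^3/N+\epsilon+1/N$. Hence

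$$\|\tilde D-\tilde\nabla g-W1_T\|=o(1). \tag{9}$$

*Step 5: no transformation does appreciably better.* Take $\phi\in\mathcal G$ with $\|\tilde\nabla\phi\|\le1$. Let $\bar\phi_k$ be its $F_0$-mean on level $k$. Put $\psi=\phi-\bar\phi_\ell$ and $d_k=\bar\phi_{k+1}-\bar\phi_k$.

Under rule 2, each pair of levels $(k,k)$ has probability at least $1/(2N)$. Given this pair, $\psi(\tilde S^{(0)})$ has mean zero and is independent of $\psi(\tilde S^{(1)})$. Thus $\|\psi\|_0^2+\|\psi\|_1^2\le2/\epsilon$.

Each pair $(k,k+1)$ has probability $1/(4N)$ under rule 2. Jensen's inequality then gives $N^{-1}\sum_k\{d_k+E_{F_1}(\psi\mid\ell=k+1)\}^2\le4/\epsilon$. Consequently,

$$\|\psi\|_0+\|\psi\|_1\le2\epsilon^{-1/2},\qquad\Big(N^{-1}\sum_kd_k^2\Big)^{1/2}\le4\epsilon^{-1/2}. \tag{10}$$

We first bound the contribution of $\psi$. By (8), $E\{X\psi(\hat S^{(a)})\}=E\{E(X\mid C^{(a)})\psi(S^{(a)})\}$. This is within $\epsilon\|\psi\|_a$ of $E\{X\psi(S^{(a)})\}$, which is the same for $a=0$ and $a=1$. Removing the event $O$ by Cauchy–Schwarz gives

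$$|E(X1_T\tilde\nabla\psi)|\le2\epsilon^{-1/2}\{\epsilon+\|X\|(\bar J/N)^{1/2}\}=o(1).$$

The level means contribute

$$E\{X1_T(\bar\phi_{K+J}-\bar\phi_K)\}=\frac pN\sum_{k=1}^{N-1}d_k\,E\{Xn_k(J)\}.$$

Here $n_k(j)$ is the signed number of jumps of size $j$ within $\{1,\dots,N\}$ that cross between levels $k$ and $k+1$. We have $n_k(j)=j$ for $\bar J\le k\le N-\bar J$. For the at most $2\bar J$ other values of $k$, we have $|n_k(j)-j|\le\bar J$. By (10), replacing $n_k(J)$ by $J$ costs at most $4\epsilon^{-1/2}\bar J\|X\|(2\bar J/N)^{1/2}$. Therefore, uniformly in $\phi$,

$$E(X1_T\tilde\nabla\phi)=p\,E(XJ)\,\frac{\bar\phi_N-\bar\phi_1}{N}+o(1). \tag{11}$$

For $X=W$, the leading term is at most $\epsilon\cdot4\epsilon^{-1/2}$ in absolute value, by Step 1 and (10). So $\|\tilde\Pi(W1_T)\|=o(1)$. Applying $\mathrm{Id}-\tilde\Pi$ in (9) gives $\|W_{\tilde\lambda}-W\|=o(1)$. Taking $\epsilon_j\to0$ and $N_j$ large enough proves the first assertion.

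*Step 6: variance.* Now let $X=W_\lambda-W$ be nonzero. Since $X$ is orthogonal to $\Pi_\lambda D=D-W_\lambda$, we have $E\{X(D-W)\}=\|X\|^2$.

The minimizer $\tilde g$ under $\tilde\lambda$ satisfies $\tilde\nabla\tilde g=\tilde D-W_{\tilde\lambda}$ and $\|\tilde\nabla\tilde g\|\le\|M^{(0)}\|+\|M^{(1)}\|$. Hence $E(X1_T\tilde\nabla\tilde g)=\|X\|^2+o(1)$. By (11), for each small $\epsilon$ there is $c_\epsilon>0$ such that the $F_0$-means of $\tilde g$ on levels $1$ and $N$ differ by at least $c_\epsilon N$ for all large $N$. Thus $\mathrm{var}_{F_0}(\tilde g)\ge c_\epsilon^2N/2$, which we can make arbitrarily large by the choice of $N_j$. ∎

## B Derivation of the Sharp Bounds

We prove Theorem 1. Write $b_\pi=\Delta(1-\mathrm{PTE}_\pi)$.

*Validity.* Let $\pi\in\mathcal C_\gamma$ and $M^{(a)}=E_\pi(Y^{(a)}\mid S^{(0)},S^{(1)})$. These are forecasts, and they define a law in $\mathcal M_\gamma$. Since $\Pi_\pi D=\Pi_\pi(Y^{(1)}-Y^{(0)})$, the variable $W=D-\Pi_\pi D$ has mean $b_\pi$. It also satisfies (7). For any $g$ and any real $c$, the inequality $x^2\ge4wx-4w^2$ gives

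$$E(D+c-\nabla g)^2\ge4E\{W(D+c-\nabla g)\}-4E(W^2)=4cb_\pi .$$

Hence $-b_-\le b_\pi\le b_+$.

*From solutions of (7) to couplings.* Take a law in $\mathcal M_\gamma$ and any $W$ satisfying (7), and let $\lambda_j$ be as in Lemma 1. Given $(Z^{(0)},Z^{(1)})\sim\lambda_j$, draw each $Y^{(a)}$ independently from its conditional law given $(S^{(a)},M^{(a)})$. This defines a coupling $\pi_j$ of $P_0$ and $P_1$. It is regular, because marginalization preserves bounds on the density.

Since $E(Y^{(a)}\mid S^{(0)},S^{(1)})=E(M^{(a)}\mid S^{(0)},S^{(1)})$, Jensen's inequality gives $\pi_j\in\mathcal C_\gamma$. The same identity shows that $\pi_j$ and $\lambda_j$ have the same minimizer. Thus

$$b_{\pi_j}\to E(W). \tag{12}$$

*Sharpness.* Let $\mathcal K$ be the set of points $(E(X),E(XD))$, where $(Z^{(0)},Z^{(1)})$ has a law in $\mathcal M_\gamma$, $\|X\|\le1$, and $X$ is orthogonal to every $\nabla\phi$. This set is bounded and contains the origin. It is convex, because the defining conditions are preserved by mixing laws. By the projection theorem,

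$$\sup_{(x,y)\in\mathcal K}(cx+y)=V_\gamma(c)^{1/2}.$$

Given $(x,y)\in\mathcal K$, add independent centered noise to $X$ so that $\|X\|=1$. Then $W=yX$ satisfies (7) and has mean $xy$. By (12), $xy$ is a limit of values $b_\pi$ at regular couplings in $\mathcal C_\gamma$.

Let $t>\sup_{\mathcal K}xy\ge0$. The closed convex set $H=\{(x,y):x>0,\ xy\ge t\}$ is disjoint from the compact closure of $\mathcal K$. So there is a linear functional whose supremum on $\mathcal K$ is smaller than its infimum on $H$. That supremum is nonnegative, which forces both coefficients to be positive. Scaling the functional to $cx+y$ gives $V_\gamma(c)^{1/2}<2(ct)^{1/2}$, so $b_+<t$.

Therefore $\sup_{\mathcal K}xy\ge b_+$. Replacing $x$ by $-x$ gives $\inf_{\mathcal K}xy\le-b_-$.

*Interior points.* The class $\mathcal C_\gamma$ is convex, because each term in its definition equals

$$\sup_hE_\pi\big[2h\,\{Y^{(a)}-m_a(S^{(a)})\}-h^2\big],$$

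where $h$ ranges over bounded functions of $(S^{(0)},S^{(1)})$. Along a segment between two regular couplings, the normal equations for $g_\pi$ depend affinely on the mixing weight and are uniformly coercive modulo constants. So $b_\pi$ is continuous along the segment, and the intermediate value theorem completes (a).

*Part (b).* If $\gamma=0$, the only forecast allowed is $m_a(S^{(a)})$. If $\gamma=1$, drawing outcomes as above and using Jensen's inequality shows that $M^{(a)}=Y^{(a)}$ is optimal in (2).

In both cases the supremum is over the couplings of two fixed laws, which form a weakly compact convex set. The objective is convex and continuous in $g$. It is affine and weakly continuous in the coupling, as one sees by approximating square-integrable functions of each marginal by bounded continuous ones. Sion's (1958) minimax theorem allows the supremum and infimum to be exchanged under these conditions. For fixed $g$, the Hoeffding–Fréchet inequality shows that the supremum is attained by arranging the two residuals in opposite order.

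*Part (c).* Repeat the proof of (a) with $M^{(a)}=Y^{(a)}$ and with $\mathcal C$ in place of $\mathcal M_\gamma$. The couplings of Lemma 1 converge weakly, so they eventually belong to $\mathcal C$. ∎

## C Derivation of the Closed-Form Bounds

We prove Theorem 2. Let

$$\bar V(c)=2\gamma^2v+\int(\delta+c)^2\omega=\theta_2+2c\theta_1+c^2\theta_0,$$

so that $\inf_{c>0}\bar V(\pm c)/(4c)=\bar b_\pm$. Put $g_c=m+ce$. Then

$$m_1+c-g_c=(1-e)(\delta+c),\qquad g_c-m_0=e(\delta+c),\qquad f_1(1-e)=f_0e=\omega/2. \tag{13}$$

*Part (a).* Every forecast satisfies $E(M^{(a)}\mid S^{(a)})=m_a(S^{(a)})$. By (13), for any law in $\mathcal M_\gamma$,

$$E(D+c-\nabla g_c)^2\le2E\{M^{(1)}+c-g_c(S^{(1)})\}^2+2E\{M^{(0)}-g_c(S^{(0)})\}^2\le\bar V(c).$$

For the lower bound, couple the markers so that mass $\min(f_0,f_1)$ lies on the diagonal. Draw each outcome independently given its own marker. Independently for each arm, let $M^{(a)}=Y^{(a)}$ with probability $\gamma^2$ and $M^{(a)}=m_a(S^{(a)})$ otherwise. This law is in $\mathcal M_\gamma$. Since $\nabla g=0$ on the diagonal, every $g$ satisfies

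$$E(D+c-\nabla g)^2\ge\gamma^2v+\int(\delta+c)^2\min(f_0,f_1)\ge\bar V(c)/2 .$$

Thus $\bar V/2\le V_\gamma\le\bar V$, which proves (a).

*Part (b).* Let $M^{(a)}$ take the two values $g_c(S^{(a)})$ and $g_c(S^{(a)})-c$, with conditional mean $m_a(S^{(a)})$. The hypothesis makes this possible. Drawing $Y^{(a)}$ as Bernoulli with mean $M^{(a)}$ shows that $M^{(a)}$ is a forecast.

Define indicators $I_0$ and $I_1$ by

$$cI_1=M^{(1)}+c-g_c(S^{(1)}),\qquad cI_0=g_c(S^{(0)})-M^{(0)}.$$

By (13), $f_a(s)E(cI_a\mid S^{(a)}=s)=\omega(s)\{\delta(s)+c\}/2$ for both arms. So $I_0$ and $I_1$ have the same law. Couple the arms so that $I_0=I_1$, and put $W=cI_0$.

The same identity shows that $W$ is orthogonal to every $\nabla\phi$. Moreover $D=2W-c+\nabla g_c$ and $W^2=cW$, so (7) holds. The mean of $W$ is $(\theta_1+c\theta_0)/2=\pm\bar b_\pm$. Finally, since $c^2\theta_0=\theta_2$,

$$\sum_aE\{M^{(a)}-m_a(S^{(a)})\}^2=2cE(W)-\tfrac12\int(\delta+c)^2\omega=\gamma^2v .$$

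The law therefore belongs to $\mathcal M_\gamma$, and (12) gives $b_\pm\ge\bar b_\pm$. ∎

## D Construction of a Perfect Transformation

We prove Theorem 3. By linear independence, there is a finite partition of $\mathbb R^d$ whose vectors of cell probabilities $(F_1(B),\dots,F_r(B))$ span $\mathbb R^r$. These vectors sum to $\mathbf 1$. Keep $r-1$ cells whose vectors form a basis together with $\mathbf 1$, and merge the rest. This gives a partition $B_1,\dots,B_r$ for which the matrix $\mathbf F=(F_a(B_j))$ is invertible. Note that $\mathbf F\mathbf 1=\mathbf 1$.

Let $\nu_{aj}=P_a(Y\in\cdot\,,S\in B_j)$. Regard $\nu=(\nu_{aj})$ as a matrix over the commutative ring of finitely supported signed measures under convolution. Let $\xi_j$ be the $j$th row sum of the adjugate of $\nu$, divided by $\det\mathbf F$. Then

$$\sum_j\nu_{aj}*\xi_j=\det(\nu)/\det\mathbf F\quad\text{for every }a. \tag{14}$$

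Total mass is a ring homomorphism, so the masses of the $\xi_j$ form the vector $\mathbf F^{-1}\mathbf 1=\mathbf 1$.

We make the $\xi_j$ positive by convolving with a wide kernel, an idea due to Ruzsa and Székely (1983) and used by Pomatto et al. (2020). Let $k_h(x)=e^{-|x|/h}/(2h)$. Then

$$\Big|\frac{(k_h*\xi_j)(x)}{k_h(x)}-1\Big|\le\int(e^{|y|/h}-1)\,d|\xi_j|(y),$$

which is less than 1 for large $h$. Each $k_h*\xi_j$ is then a probability density with finite variance. Let $q_j$ be its quantile function.

Apply Lyapunov's theorem to the finitely many measures $P_a(S\in\cdot\cap B_j,\ Y=y)$, halving repeatedly. The successive halves define the binary digits of a function $u(s)$. In every arm, $u(S)$ is uniform on $(0,1)$ and independent of the pair formed by $Y$ and the cell of $S$.

Put $g(s)=-q_j\{u(s)\}$ on $B_j$. Under $P_a$, the residual $Y-g(S)$ has law $\sum_j\nu_{aj}*k_h*\xi_j$. By (14), this law does not depend on $a$. Draw one residual from it, and draw each $(S^{(a)},Y^{(a)})$ from $P_a$ conditionally on that residual. ∎

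## E Results on Relative Power

**Proof of Theorem 4.** If $\theta_2=0$, then $E_\pi(Y^{(1)}-Y^{(0)}\mid S^{(0)},S^{(1)})=\nabla m$ for every $\pi\in\mathcal C_\gamma$, so $m$ is a minimizer.

If $\theta_2>0$, Appendix C gives $V_\gamma(0)\ge\theta_2/2>0$. So some $\lambda\in\mathcal M_\gamma$ has $W_\lambda\ne0$. Apply Lemma 1 and (12) with $W=0$. Along the resulting couplings, $\Delta_{g_\pi}\to\Delta$ and $\sigma_{g_\pi}\to\infty$. ∎

**Proof of (5).** Under the pooled law of $S$, we have $\Delta_g=4\,\mathrm{cov}(g,e)$, $4\,\mathrm{var}(g)=\sigma_g^2+\Delta_g^2$ and $4\,\mathrm{var}(e)=1-\theta_0$. Cauchy–Schwarz gives $\Delta_g^2\le\kappa^2\sigma_g^2$, where $\kappa^2=(1-\theta_0)/\theta_0$. Equality holds at $g=e$. ∎

**Proof of Theorem 5.** *Part (a).* For $x=(x_0,x_1)\in L^2(P_0)\times L^2(P_1)$, put $|x|_\pi^2=E_\pi(x_1-x_0)^2$. Since $2|\mathrm{cov}_\pi(x_0,x_1)|\le\rho|x|_I^2$,

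$$(1-\rho)|x|_I^2\le|x|_\pi^2\le(1+\rho)|x|_I^2 .$$

In particular $g_\pi$ exists. We now use the classical argument for Wielandt's inequality. Let $x$ be the pair of residuals $Y^{(a)}-g_I(S^{(a)})$, and let $u=g_\pi-g_I$, evaluated in each arm.

Optimality of $g_I$ gives $|x+tu|_I=|x-tu|_I$. Hence $(1-\rho)|x+tu|_\pi^2\le(1+\rho)|x-tu|_\pi^2$ for all $t$. Expanding and optimizing over $t$ yields $\langle x,u\rangle_\pi\le\rho|x|_\pi|u|_\pi$.

Optimality of $g_\pi$ gives $\langle x,u\rangle_\pi=|u|_\pi^2$. So $|u|_\pi\le\rho|x|_\pi$, and

$$\mathcal L_\pi(g_\pi)=|x|_\pi^2-|u|_\pi^2\ge(1-\rho^2)\mathcal L_\pi(g_I).$$

The same argument with $I$ and $\pi$ exchanged gives $\mathcal L_I(g_I)\ge(1-\rho^2)\{\mathcal L_I(g_I)+|u|_I^2\}$. Combining this with $\Delta_u^2\le\kappa^2\sigma_u^2\le2\kappa^2|u|_I^2$ proves (6).

*Part (b).* Put $\bar\rho=\sqrt{1-\rho^2}$ and $\tau=\rho/\bar\rho$. Let the cross-covariance of $(U_0,\eta_0)$ and $(U_1,\eta_1)$ be

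$$\rho\begin{pmatrix}\rho&\mp\bar\rho\\ \mp\bar\rho&-\rho\end{pmatrix}.$$

This is $\rho$ times an orthogonal matrix. For jointly normal vectors, the maximal correlation is the largest canonical correlation, by Mehler's expansion. So $\rho(\pi)=\rho$.

The matrix is symmetric, so the between-arm differences are independent of the sums. The regression slope of $\eta_1-\eta_0$ on $U_1-U_0$ is $\pm\tau$. Therefore

$$E_\pi(Y^{(1)}-Y^{(0)}\mid S^{(0)},S^{(1)})=(\beta\pm\tau)(S^{(1)}-S^{(0)})+\delta\mp\tau\alpha .$$

It follows that $b_\pi=(\delta\mp\tau\alpha)(1-\|\Pi_\pi1\|^2)$ and $b_I=\delta(1-\|\Pi_I1\|^2)$.

Since $2e(s)-1=\tanh\{\alpha(s-\alpha/2)/2\}$, we have $\kappa\sim\alpha/2$. Hence

$$\|\Pi_\pi1\|^2=\sup_g\frac{\Delta_g^2}{E_\pi(\nabla g)^2}\le\frac{2\kappa^2}{1-\rho}\to0,$$

and likewise under $I$. Thus $\mathrm{PTE}_\pi-\mathrm{PTE}_I\to\pm\tau\alpha/\Delta$, where $\alpha/\Delta$ is fixed. Because $2\le\mathcal L_I(g_I)\le2+\delta^2$, the right side of (6) also tends to $\tau\alpha/\Delta$.

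If $\delta=0$, then $\mathrm{PTE}_\pi\to1\pm\tau/\beta$ and $\mathrm{RE}\to1+\beta^{-2}$, which gives Remark 5. ∎

## F Asymptotic Properties of the Estimators

We prove Proposition 1. The identities in Section 4 follow from $\omega=4e(1-e)(f_0+f_1)/2$, together with $\mathrm{cov}(A,Y\mid S)=e(1-e)\delta$ and $\mathrm{var}\{m_A(S)\mid S\}=e(1-e)\delta^2$.

Each $\theta_j$ is a linear combination of expected products of two regression residuals. Condition on the training folds, and replace the regressions by their estimates. The mean of each product changes by the inner product of two estimation errors, which is $o_p(n^{-1/2})$. By boundedness, the change in each product has variance $o_p(1)$.

By Chebyshev's inequality, each $\hat\theta_j$ is within $o_p(n^{-1/2})$ of the sample mean computed with the true regressions. The empirical covariances are consistent for the same reason. The central limit theorem and the delta method give the limit law. Coverage follows from (4), whose validity does not require (A2), and Bonferroni's inequality. ∎
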